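# A short proof that very simple grammars are polynomial-time identifiable from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yokomori's theorem states that very simple grammars over an alphabet $\Sigma$ can be identified in the limit from positive data with update time $O(\max\{N^{|\Sigma|+1},|\Sigma|^3\})$ and $O(n)$ prediction errors. Here $N$ is the total length of the data and $n$ is the size of the target. We give a short proof by means of a new algorithm, which meets the time bound and makes only $O(\log n)$ errors. The constant in the error bound depends on $|\Sigma|$, and the algorithm sometimes abandons an unrefuted conjecture. We show that the theorem is false if either feature is forbidden.

*Keywords:* Very simple grammars; Identification in the limit from positive data; Prediction errors

## 1. Introduction

In Gold's model [6], a learner reads the strings of an unknown language and must eventually settle on a grammar for it. Following Pitt [8], its efficiency is measured by the time spent on each conjecture and by the number of examples that its conjectures fail to predict. Yokomori [12] studied these quantities for *very simple grammars*, the grammars in Greibach normal form in which each terminal occurs in exactly one rule. An example is $S\to aSB,\ S\to c,\ B\to b$, which generates the nonregular language $\{a^icb^i\mid i\ge0\}$.

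This paper gives a new proof of the main theorem of [12]. The starting point is that the lengths of the rules, which we call the *shape* of the grammar, suffice to parse the data. Each possible shape therefore has a least consistent grammar. When a simple test shows that one of these grammars generates a subset of every other, our learner outputs it. The languages output in this way form an increasing chain, and such chains are short. Otherwise the learner outputs a grammar with a *single nonterminal*. Whether that grammar generates a given string is a convex condition on its shape, so a halving argument bounds the errors.

The alphabet is regarded as fixed, as it must be for $N^{|\Sigma|+1}$ to be a polynomial. The proof ends with Theorem 9, and the only outside result it uses is fast multiplication. Section 4.4, which is not needed for the proof, shows that the error bound cannot hold uniformly in $\Sigma$. It also shows that the bound fails for every conservative learner, so the algorithm of [12] has to be replaced.

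## 2. Definitions

### 2.1. Basic definitions and notations

We write $\lambda$ for the empty string, $len(x)$ for the length of $x$, and $\mathrm{alph}(R)$ for the set of letters occurring in a set $R$ of strings. The proper prefixes of a nonempty string include $\lambda$.

A *very simple grammar* is a context-free grammar that has, for each terminal $a$, one rule $A\to a\alpha$ with $\alpha$ a string of nonterminals, and has no other rules. We call $A$ the *head* of $a$ and $r(a)=len(\alpha)$ its *rank*. The vector $r$ is the *shape* of the grammar. As in [12], the *size* of the grammar is $\sum_a(r(a)+3)$.

From now on, "grammar" means very simple grammar, the start symbol is $S$, and derivations are leftmost. Grammars are assumed *reduced*: every nonterminal, and hence every rule, is used in deriving some string of the language. Deleting useless rules and symbols from a target does not change its language or increase its size.

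### 2.2. Polynomial-time identification in the limit from positive data

A *positive presentation* of a target $G_*$ is a sequence $w_1,w_2,\dots$ whose set of terms is $L(G_*)$. After reading $w_i$, a learner outputs a very simple grammar as its $i$th conjecture. It *identifies* $G_*$ *in the limit* if, on every positive presentation, its conjectures are eventually one fixed grammar generating $L(G_*)$. It makes an *implicit error of prediction*, or simply an *error*, whenever the $i$th conjecture does not generate $w_{i+1}$.

A learner is *consistent* if each conjecture generates all examples read so far. It is *conservative* if it keeps a conjecture as long as that conjecture generates all examples read.

Throughout, $R$ is the set of examples read so far, $N=\sum_{w\in R}len(w)$, $k=|\mathrm{alph}(R)|$, and $n$ is the size of $G_*$.

## 3. Very simple grammars and languages

### 3.1. Basic properties

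Let $\alpha,\beta$ be strings of nonterminals, viewed as stacks with the top on the left. A derivation $\alpha\Rightarrow^*x\beta$ must apply the rules of the letters of $x$ in order. This has three consequences.

- **(P1)** $x$ and $\alpha$ determine $\beta$. By undoing the steps, $x$ and $\beta$ also determine $\alpha$.
- **(P2)** No string of the language is a proper prefix of another.
- **(P3)** Letters $a,b$ have the same head if and only if, for some $u$, both $ua$ and $ub$ are prefixes of strings of the language. (For "only if", use reducedness to bring the common head to the top of the stack.)

**Lemma 1.** *If $G$ and $H$ have the same terminals and $L(G)\subsetneq L(H)$, then $H$ has fewer nonterminals than $G$.*

**Proof.** Grouping the letters by their heads gives one class for each nonterminal. By (P3), each class of $G$ lies in a class of $H$. It therefore suffices to show that $L(H)\subseteq L(G)$ when the classes coincide.

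Let $uv\in L(H)$, where $u$ is the longest prefix such that $S\Rightarrow^*u\alpha$ in $G$ for some stack $\alpha$. Complete this derivation to obtain $uz\in L(G)\subseteq L(H)$. If $v$ and $z$ were both nonempty, their first letters would have the same head in $H$, hence in $G$, and $u$ could be extended. So one of them is empty, and (P2) gives $uv=uz\in L(G)$. □

For a vector $r$ of nonnegative integer ranks, put $\Delta_r(a_1\cdots a_j)=\sum_{i=1}^j(r(a_i)-1)$. This is the change in stack height caused by $a_1\cdots a_j$. We say that $r$ *fits* $w$ if

$$\Delta_r(w)=-1\quad\text{and}\quad\Delta_r(u)\ge0\ \text{ for every proper prefix } u \text{ of } w.\tag{1}$$

The shape of a grammar fits every string that it generates. The grammar $U_r$ with the rules $S\to aS^{r(a)}$ generates exactly the strings that $r$ fits. For fixed $w$, the conditions (1) are linear in $r$, so they define a convex set.

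Fix a grammar $H$ of shape $r$. The *depth* of a nonempty string $x$ is

$$d(x)=1-\min\{\Delta_r(z)\mid z\text{ is a proper prefix of }x\}.$$

A derivation $\alpha\Rightarrow^*x\beta$ rewrites exactly the first $d(x)$ symbols of $\alpha$. The $i$th of them reaches the top after the shortest prefix $z$ with $\Delta_r(z)=1-i$, so it is the head of the letter following $z$. These symbols thus form a string $\delta(x)$ that does not depend on $\alpha$.

Say that $y$ *can replace* $x$ if $u'xv'\in L(H)$ implies $u'yv'\in L(H)$ for all $u',v'$. This relation is reflexive, transitive and compatible with concatenation.

**Lemma 2.** *Let $x,y$ be nonempty. If $uxv,uyv\in L(H)$ and $d(y)\le d(x)$, then $y$ can replace $x$.*

**Proof.** By (P1), the two derivations have the same stack $\alpha$ after $u$ and the same stack $\beta$ before $v$. Write $\alpha=\delta(x)\gamma$. Neither $x$ nor $y$ touches $\gamma$. Hence $\beta=\eta\gamma$ for some $\eta$ with $\delta(x)\Rightarrow^*x\eta$ and $\delta(x)\Rightarrow^*y\eta$. In the derivation of any string $u'xv'$, the stack before $x$ has the form $\delta(x)\gamma'$, and both $x$ and $y$ turn it into $\eta\gamma'$. □

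### 3.2. Finding grammars consistent with positive data

Let $\mathrm{Sh}(R)$ be the set of shapes on $\mathrm{alph}(R)$ that fit every string of $R$. By (1), the ranks along a string $w\in R$ add up to $len(w)-1$, and its last letter has rank $0$. Therefore

$$\sum_a r(a)<N\ \text{ for } r\in\mathrm{Sh}(R),\qquad|\mathrm{Sh}(R)|\le N^{k-1}.\tag{2}$$

For $r\in\mathrm{Sh}(R)$, parse the strings of $R$ with $U_r$. Regard each parse as a tree whose nodes are the rule applications, labeled by their letters, so that a node labeled $a$ has $r(a)$ children. Take distinct nonterminals $S,X_a,Y_{a,j}$ and the rules

$$X_a\to aY_{a,1}\cdots Y_{a,r(a)}\qquad(a\in\mathrm{alph}(R)).$$

Merge $S$ with $X_a$ whenever $a$ labels a root. Merge $Y_{a,j}$ with $X_b$ whenever $b$ labels the $j$th child of a node labeled $a$. The resulting grammars $G_r$, for $r\in\mathrm{Sh}(R)$, are the *candidates* for $R$.

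**Lemma 3.** *Each candidate generates all strings of $R$, and uses all its rules in doing so. If $H$ is any grammar with $R\subseteq L(H)$, then $L(G_r)\subseteq L(H)$ for some candidate $G_r$.*

**Proof.** The merges turn each tree into a derivation in $G_r$, and every letter occurs in some tree.

Given $H$, let $r$ be its shape restricted to $\mathrm{alph}(R)$. Then $r\in\mathrm{Sh}(R)$, and the trees above are those of the derivations in $H$. Send $S$ to the start symbol of $H$, and send $X_a,Y_{a,j}$ to the nonterminals in the corresponding positions of the rule of $H$ for $a$. Merged symbols have the same image, so this map carries derivations in $G_r$ to derivations in $H$. □

### 3.3. Testing inclusion on the data

Let $G$ and $H$ be candidates for $R$, and measure depth in $H$. If a nonterminal $A$ yields the factor $x$ in the $G$-derivation of $uxv$, call $x$ an *$A$-phrase* of $uxv$. For each nonterminal $A$ of $G$, choose a deepest $A$-phrase $x_A$ occurring in $R$, say in the string $u_Ax_Av_A$.

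We say that $\mathrm{Test}(G,H)$ *succeeds* if $x_S\in L(H)$ and, for every rule $A\to aB_1\cdots B_j$ of $G$, the string $y=ax_{B_1}\cdots x_{B_j}$ satisfies

$$u_Ayv_A\in L(H)\quad\text{and}\quad d(y)\le d(x_A).$$

**Lemma 4.** (i) *If $\mathrm{Test}(G,H)$ succeeds, then $L(G)\subseteq L(H)$.*

(ii) *If $L(G)\subseteq L(H)$, there is a finite set $F\subseteq L(G)$ such that $\mathrm{Test}(G,H)$ succeeds on every $R\supseteq F$ for which $G$ and $H$ are candidates.*

**Proof.** (i) We show by induction on length that every terminal string $x$ derived from $A$ in $G$ can replace $x_A$. Let $x=az_1\cdots z_j$, where $A\to aB_1\cdots B_j$ and $B_i\Rightarrow^*z_i$. By induction, $x$ can replace $y=ax_{B_1}\cdots x_{B_j}$. By Lemma 2, $y$ can replace $x_A$, which completes the induction. Now take $A=S$ and use $x_S\in L(H)$.

(ii) Whenever $A$ derives a terminal string $x$ in $G$, we have $u_Axv_A\in L(G)\subseteq L(H)$. So $d(x)$ is at most the height of the stack of $H$ after $u_A$, and the strings derived from $A$ have a greatest depth. Let $F$ contain, for each $A$, one string of $L(G)$ with an $A$-phrase of that depth. If $R\supseteq F$, the depth conditions hold because $A\Rightarrow^*y$. The membership conditions hold because the strings concerned lie in $L(G)$. □

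## 4. Identifying very simple grammars from positive data

### 4.1. Choosing a central shape

A *center* of a finite nonempty set $Q\subseteq\mathbb Z^k$ is a point $r\in Q$ that maximizes the number of ordered pairs $(p,q)\in Q^2$ with $p+q=2r$.

**Lemma 5.** *Suppose that $Q$ consists of all the integer points of some convex set, and let $r$ be a center of $Q$. Then every convex set that misses $r$ misses at least $|Q|/2^{k+1}$ points of $Q$.*

**Proof.** There are $2^k$ residue classes modulo $2$. By the Cauchy–Schwarz inequality, at least $|Q|^2/2^k$ ordered pairs in $Q^2$ have both members in the same class. Their midpoints lie in $Q$, so $r$ is the midpoint of at least $|Q|/2^k$ ordered pairs. A convex set that misses $r$ misses a member of each pair with midpoint $r$, and each point belongs to at most two such pairs. □

### 4.2. Identification algorithm

After each example, the learner performs the following steps. Ties are broken in a fixed lexicographic order.

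> 1. Compute the candidates for $R$, and let $G$ be one with the most nonterminals.
> 2. If $\mathrm{Test}(G,H)$ succeeds for every candidate $H$, output $G$.
> 3. Otherwise, let $b$ be the first of the numbers $2,4,16,\dots,2^{2^j},\dots$ for which
> $$Q=\{r\in\mathrm{Sh}(R)\mid r(a)<b\text{ for all }a\}$$
> is nonempty. Output $U_r$ for a center $r$ of $Q$.

The set $\mathrm{Sh}(R)$ contains the restriction of the shape of $G_*$, so the algorithm always produces a conjecture. Both kinds of conjecture are very simple grammars generating all of $R$.

**Lemma 6.** *The algorithm identifies $G_*$ in the limit.*

**Proof.** Once all letters have appeared, the finite set $\mathrm{Sh}(R)$ can only shrink, and each $G_r$ can change only by further merges. So the list of candidates is eventually constant, and so is $G$.

Every candidate on the final list generates all examples, and hence all of $L(G_*)$. By Lemma 3, one of them generates exactly $L(G_*)$. Since $G$ has at least as many nonterminals as that one, Lemma 1 gives $L(G)=L(G_*)$. By Lemma 4(ii), all the tests in Step 2 succeed once a certain finite subset of $L(G_*)$ has appeared. From then on the output is $G$. □

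### 4.3. Time complexity analysis

We count time on a random-access machine. Two $\ell$-bit integers can be multiplied in time $O(\ell\log\ell\log\log\ell)$ [10]. Consequently, a polynomial of degree less than $D$ with coefficients in $\{0,1\}$ can be squared in time $O(D\log^3(2D))$, by evaluating it at the least power of two exceeding $D$.

**Lemma 7.** *For fixed $\Sigma$, each conjecture is computed in time $O(N^{k+1})$.*

**Proof.** As in (2), there are at most $N^{k-1}$ rank vectors to try. Checking one and building $G_r$ takes time $O(N)$, since the merging amounts to finding connected components.

Membership in a very simple language takes linear time: check (1), and then run the derivation, which pushes fewer symbols than the string has letters. A test computes the depths of $N$ phrases. It then examines strings of total length $O(N^2)$, by (2) and $k\le N$. So each test takes time $O(N^2)$, and Steps 1 and 2 take time $O(N^{k+1})$.

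For Step 3, omit the coordinate of a letter that ends an example, since it is always $0$. Read the other coordinates of $p\in Q$ as the digits of a number $e(p)<D=(2N)^{k-1}$ in base $2N$. Adding two such numbers produces no carries. The number of pairs with midpoint $r$ is therefore the coefficient of $z^{2e(r)}$ in $\bigl(\sum_{p\in Q}z^{e(p)}\bigr)^2$. One squaring finds a center within the stated time. □

**Lemma 8.** *The algorithm makes $O(|\Sigma|\,2^{|\Sigma|}\log n)$ errors, where the implied constant is absolute.*

**Proof.** At most $|\Sigma|$ examples bring a new letter. We count the other errors during a period in which $\mathrm{alph}(R)$ is constant and has $k$ letters.

*Errors of Step 2.* By Lemmas 4(i) and 3, the language of such a conjecture is contained in every very simple language containing $R$. In particular, it is contained in the language of every later conjecture, and properly so if it makes an error. By Lemma 1, the erring conjectures of Step 2 have strictly decreasing numbers of nonterminals. These numbers lie between $1$ and $k$, so there are at most $k$ such errors.

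*Errors of Step 3.* For a fixed value of $b$, the set $Q$ can only shrink, and $1\le|Q|\le b^k$. By (1), $Q$ is the set of integer points of a convex set. If $U_r$ fails to generate the next example $w$, then the convex set that (1) defines for $w$ misses $r$. By Lemma 5, $Q$ loses at least a fraction $2^{-k-1}$ of its points. The number of errors with this value of $b$ is thus at most

$$1+2^{k+1}k\ln b\ \le\ 2^{k+2}k\ln b.$$

The ranks of $G_*$ are less than $n$, so $b\le n^2$. Since $\ln b$ doubles from one value to the next, its values add up to at most $4\ln n$.

The period therefore contributes at most $k+2^{k+4}k\ln n$ errors. Summing over $k\le|\Sigma|$ proves the lemma. □

Lemmas 6–8 give the main theorem of [12], with a smaller bound on the errors.

**Theorem 9.** *For every alphabet $\Sigma$, a consistent algorithm identifies the very simple grammars over $\Sigma$ in the limit from positive data, with update time $O(N^{|\Sigma|+1})$ and with $O(\log n)$, hence $O(n)$, implicit errors of prediction.*

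**Note 1.** The constant in the time bound can be made independent of $\Sigma$. Only the squaring needs attention. If $N\ge2^k$, then $D\le N^k$ and $\log_2D\le(\log_2N)^2$, so its cost is $O(N^{k+1})$ with an absolute constant. If $N<2^k$, use any point of $Q$ in place of a center. Each error increases $N$, so this adds at most $2^{|\Sigma|}$ errors.

**Note 2.** If no error bound in terms of $n$ is wanted, Lemmas 1 and 3 alone give a conservative learner with the same update time. Keep each conjecture until it fails, and then output the grammar $G$ of Step 1. As in Lemma 6, the candidates eventually generate all of $L(G_*)$, so there is a last conjecture $G$, and $L(G_*)\subseteq L(G)$. When $G$ was chosen, some candidate generated a subset of $L(G_*)$ and had no more nonterminals than $G$. Lemma 1 gives $L(G)=L(G_*)$.

### 4.4. Two necessary restrictions

**Proposition 10.** (i) *For every $\ell\ge1$, every learner makes at least $2^\ell-1$ errors on some presentation of some grammar with $2\ell+1$ letters and size $9\ell+3$.*

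(ii) *There is a grammar $G_*$ with five letters such that every conservative learner identifying all grammars over these letters makes arbitrarily many errors on suitable presentations of $G_*$.*

**Proof.** (i) Let $T$ consist of $c$ and the strings $a_ib_icc$ and $b_ia_icc$ for $1\le i\le\ell$. Exactly $2^\ell$ shapes fit $T$, namely those with $r(c)=0$ and $\{r(a_i),r(b_i)\}=\{1,2\}$ for all $i$. For each of them put $w_r=xcyc^\ell$, where $x$ lists the letters of rank $1$ and $y$ those of rank $2$. Then $r$ does not fit $w_r$, since $\Delta_r(xc)=-1$. Every other $r'\in\mathrm{Sh}(T)$ fits $w_r$, since $\Delta_{r'}(x)\ge1$ and $\Delta_{r'}(xy)=\ell$.

Present $T$. Every conjecture misses either a string of $T$ or the string $w_r$ belonging to its own shape. Present the missed string, and repeat. Each round causes an error and excludes at most one shape. After $2^\ell-1$ rounds some $r$ remains, and we continue with a presentation of $U_r$, which has size $9\ell+3$.

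(ii) Let $G_*$ have the rules $S\to sX$ and $X\to aX\mid bX\mid cX\mid e$. Take a large integer $M$. For $1\le t<M$, let $L_t\subsetneq L(G_*)$ be generated by

$$S\to sXE,\qquad X\to aX^t\mid bX^{M-t}\mid c,\qquad E\to e.$$

Present $T=\{sce,\ sabc^{M-1}e,\ sbac^{M-1}e\}$, which is contained in every $L_t$. At each later stage let $I=\{t\mid R\subseteq L_t\}$. Suppose that $|I|\ge5$, and let $H$ be the current conjecture, of shape $r$. If $H$ misses a string of $T$, present that string. Otherwise (1) leaves two cases.

*Case 1: $s,a,b,c$ have rank $1$ and $e$ has rank $0$.* The factors $sa,sb,sc,ab,ba,cc,ce$ of strings in $T$ force $L(H)\supseteq L(G_*)$. A conservative learner would then keep $H$ forever on a presentation of $L_t$ with $t\in I$, and would fail to identify $L_t$. So this case cannot occur.

*Case 2: $r(s)=2$, $r(c)=r(e)=0$, and $p+q=M$, where $p=r(a)$ and $q=r(b)$.* We have

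$$sac^{p+1}bc^{q-2}e\in L_t\ \text{ for } t\ge p+2,\qquad sbc^{q+1}ac^{p-2}e\in L_t\ \text{ for } t\le p-2,$$

and $r$ fits neither string. Present one that retains at least $(|I|-3)/2$ members of $I$.

This forces $\Omega(\log M)$ errors using only strings of $L(G_*)$. We then continue with a presentation of $G_*$. □

## 5. An example run

Let the target be $S\to aSB,\ S\to c,\ B\to b$, and write shapes as $(r(a),r(b),r(c))$.

(1) The first example is $aacbb$. The shapes that fit it are $(1,0,2)$ and $(2,0,0)$. Their candidates generate $\{a^icbb\mid i\ge0\}$ and $\{a^icb^i\mid i\ge0\}$. Neither language contains the other, so Step 2 fails. Step 3 chooses $(1,0,2)$ and outputs $S\to aS\mid b\mid cSS$.

(2) The second example is $acb$. It causes an error and leaves only the shape $(2,0,0)$, whose candidate is the target up to renaming. All phrases have depth $1$ and the test succeeds. This grammar is output from then on.

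## 6. Discussion

### 6.1. Related works

The theorem and the idea of enumerating rule lengths are due to Yokomori [12]. Properties (P1)–(P3) come from that paper, and our Lemma 1 condenses its Lemmas 12 and 14. Lemma 3 is a form of its simulation step, and of the familiar merging construction for strings and trees [1,3,9]. Our proof needs none of its structure graphs, iteration lemma, matrix equations or admissible interpretations.

Lemma 18 of [12] asserts an error bound of $O(|\Sigma|)$, which Proposition 10(i) refutes. Its proof assumes that the chosen rule lengths stay the same when a new example adds no independent length equation. Such an example can, however, violate an inequality in (1). Yokomori published an erratum [13] which, as we recall it, lets the error bound depend on the length of the data.

The closest later work is Yoshinaka's. In [14] he gives a consistent and conservative learner for a larger class, using a decision procedure for inclusion. In [15] he proves positive and negative results on efficiency and gives an efficient inconsistent learner. We associate with that learner the idea of withholding a conjecture until the data justify it. We have not had the full texts of [13,15] at hand, and we claim no priority for Note 2 or Proposition 10.

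Wakatsuki and Tomita [11] showed that inclusion of very simple languages is decidable. Lemma 4 asks for less, since the test need only succeed once the data supply suitable phrases. Lemma 2 is a restricted form of the substitutability studied by Clark and Eyraud [4].

Step 3 follows the halving principle [7]. Cutting at central integer points is studied by Basu and Oertel [2], and the parity argument in Lemma 5 is the one familiar from Doignon's theorem [5]. What we add is the use of one-nonterminal conjectures, which makes this geometry applicable, together with a test that tells the learner when to stop using them.

### 6.2. Conclusions

Over a fixed alphabet, very simple grammars can be identified consistently with update time $O(N^{|\Sigma|+1})$ and logarithmically many prediction errors. The proof treats two tasks separately: convergence comes from the least grammar of each shape, and prediction in the meantime comes from convexity. By Proposition 10, no learner has a polynomial error bound uniformly in the alphabet, and no conservative learner has an error bound depending on the target alone.
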